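\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{parskip}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OBJ}{\mathrm{OBJ}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\textbf{Learning-augmented online caching: log-loss bounds and amplification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A stochastic eviction strategy is \emph{regular} if enlarging the set of candidates never makes a given page more likely to be evicted. Softmax policies and random mixtures of priority rules are regular. We turn any regular strategy into a randomized online algorithm that, against an oblivious adversary, has at most $\frac52\OPT+L$ expected misses. Here $L$ is the log loss of the strategy on the evictions of Belady's algorithm. Among bounds independent of the cache size $k$, the coefficient of $L$ is optimal, and without regularity it must grow linearly in $k$. We also prove an amplification theorem for strategies that draw an independent random ranking of the pages at every step. If such a strategy has at most $M$ misses with probability $\rho$, an online algorithm has at most $(1+\varepsilon)M+O_\varepsilon(\ln(1/\rho))$ misses in expectation.
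\end{abstract}

\section{Introduction}

A cache holds $k$ pages and serves a sequence of requests. A request for an absent page is a \textit{cache miss}, and an \textit{eviction strategy} then decides which page gives up its place. The smallest possible number of misses, $\OPT$, is attained by Belady's offline algorithm \cite{Belady}, which evicts the page needed furthest in the future. Online, the best \textit{competitive ratio} of a randomized algorithm is $H_k=1+\frac12+\dots+\frac1k$ \cite{Fiat,MS}.

Lykouris and Vassilvitskii \cite{LV} asked how much a learned predictor can improve on this. In their model every request carries a prediction of the next request to the same page. Skachkov, Ponomaryov, Dorn and Demin \cite{SPDD} found a surprising effect in this model. Their \textsc{AlternatingOracle} applies three simple rules in turn to one cache, and its dependence on the prediction error is better than that of any of the three. The classical theorems on combining algorithms do not explain this, since they only match the best component. One may therefore ask whether an online algorithm can compete with \emph{every} way of alternating between given rules, chosen in hindsight. More generally, can it compete with the lucky runs of a randomized strategy?

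The same question arises for learned caches. A natural way to train an eviction policy is to show it the caches of Belady's algorithm and minimize the log loss on Belady's victims. A small loss says that one particular run of the policy, the optimal one, is not too unlikely. It says little about a typical run. For example, let $k=2$, let the cache be $\{a,c\}$, and let the requests be $b,a,b,a,\dots$ Suppose the policy first tosses a coin between $a$ and $c$, and never evicts $c$ later. Then $\OPT=1$ and the loss is $\ln 2$, yet with probability $1/2$ the policy misses every request. Such compounding of errors is a known obstacle in practice \cite{Parrot}.

We show that the obstacle can be removed for \emph{regular} strategies, in which additional candidates never raise the eviction probability of a page. Our algorithms use the strategy as a model of a good schedule and track the pages that this schedule may have evicted.

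Section~\ref{Sect:Related} reviews earlier work and Section~\ref{Sect:Contribution} lists our results. Section~\ref{Sect:Statement} sets up the model. Section~\ref{Sect:Alg} gives the algorithms and the main theorems, and Section~\ref{Sect:Injection} develops the tool they share. The theorems are proved in Sections~\ref{Sect:Belady}--\ref{Sect:Amp}. Section~\ref{Sect:Lower} contains lower bounds, and Section~\ref{Sect:Conclusion} collects open questions.

\section{Related Work}\label{Sect:Related}

Let $\eta$ be the total absolute error of next-request predictions. After the bounds of \cite{LV}, Rohatgi \cite{Rohatgi} and Wei \cite{Wei}, the \textsc{AlternatingOracle} \cite{SPDD} achieved the ratio $O\big(1+\sqrt{\eta/(k\,\OPT)}\big)$. The recent paper \cite{SPDD2} obtains
\begin{equation}\label{eq:known}
O\Big(1+\ln\min\Big\{k,\ 1+\frac{\eta}{k\,\OPT}\Big\}\Big),
\end{equation}
together with a matching lower bound, $1$-consistency and $H_k$-robustness. Each of these analyses is tailored to one algorithm and one kind of prediction. A general bound is given by the eviction graphs of \cite{SPDD}, which build on \cite{Wei}: the misses of any algorithm exceed $\OPT$ by at most its number of non-optimal evictions. These evictions are counted in the algorithm's own cache, so the bound does not address the example above.

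Blum and Burch \cite{BB} combine $m$ algorithms $\Q_1,\dots,\Q_m$ into one whose expected number of misses is at most
$$
(1+\varepsilon)\min_i \OBJ_{\Q_i}+O(\varepsilon^{-1}k\ln m).
$$
Thus each unit of information needed to name the best algorithm costs about $k$ misses. There can be $m^M$ ways to interleave $m$ rules over $M$ misses, so this method gives only a ratio of order $k\ln m$ against the best interleaving. Anand et al.\ \cite{Anand} and Antoniadis et al.\ \cite{Mixing} compete with benchmarks that move between $m$ suggested solutions. Rules acting on a shared cache, as in \cite{SPDD} or in LeCaR \cite{LeCaR}, reach states that no single rule would reach. For $k$ servers on a line, a comparable benchmark forces the ratio $\Omega(\log k)$ even with two predictors \cite{Mixing}.

In application-controlled paging, $P$ processes share a cache and each knows its own future requests. Barve, Grove and Vitter \cite{BGV} proved the upper bound $2H_{P-1}+2$ and the lower bound $\min\{H_{P-1},H_k\}$.

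Liu et al.\ \cite{Parrot} train a softmax policy to imitate Belady's algorithm. They counter compounding errors by retraining on the policy's own caches, and their evaluation is experimental. Kesselheim et al.\ \cite{KMPS} derive worst-case ratios by following the posterior of the offline optimum under a known distribution of inputs. Our algorithms are Bayesian in a similar spirit, but the input is arbitrary and the model may be wrong. We know of no earlier bound on cache misses in terms of the log loss of an eviction policy with constants independent of $k$.

\section{Our Contribution}\label{Sect:Contribution}

All upper bounds hold against an oblivious adversary and have no additive constant.

Our main result concerns any regular strategy. Let $L$ be its log loss on the run of Belady's algorithm. We give an algorithm, \textsc{ProductOracle}, with
$$
\E[\OBJ]\le \tfrac52\,\OPT+L
$$
(Theorem~\ref{Thm:Main}). The training loss of a softmax policy on a trace thus bounds the misses of our algorithm on that trace. In a bound whose constants do not depend on $k$, the coefficient of $L$ cannot be below $1$. Without regularity it must be $\Omega(k)$ if the coefficient of $\OPT$ is bounded (Theorem~\ref{Thm:Lower}). The algorithm solves a fixed-point equation in general. For advice given by an explicit list of rankings, it needs polynomially many arithmetic operations.

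Our second result concerns strategies that draw a fresh random ranking of the pages at every step. From samples of such a strategy $\pi$ we obtain an algorithm with
$$
\E[\OBJ]\le(1+\varepsilon)M+O_\varepsilon\Big(\ln\frac1{\Pr[\OBJ_\pi\le M]}\Big)\qquad\text{for all }M
$$
(Theorem~\ref{Thm:Amp}). To design an algorithm with $O(M)$ misses, it is therefore enough to find such a strategy that has $M$ misses with probability $e^{-O(M)}$.

We give three applications.
\begin{itemize}
\item If $P$ processes with disjoint pages each disclose the order of their own next requests, the ratio $\ln P+\frac52$ is achievable. Under this disclosure, the factor-two gap of \cite{BGV} shrinks to an additive constant (Corollary~\ref{Cor:BGV}).
\item One can be $3\ln(2m)$-competitive with the best offline interleaving of $m$ rankings on one cache (Corollary~\ref{Cor:Mix}). Deterministic algorithms lose a factor $\Omega(k/\log k)$ already for $m=2$.
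\item Amplifying a mixture of four simple rules yields \eqref{eq:known} (Corollary~\ref{Cor:Eta}). This bound is due to \cite{SPDD2}. We derive it to show that it, and hence the ratio proved for \textsc{AlternatingOracle}, follows from the general theorem.
\end{itemize}

\section{Problem statement}\label{Sect:Statement}

The set $\mathcal S$ of pages is finite, and $h:=|\mathcal S|-k\ge1$. The requests are $\sigma(1),\dots,\sigma(T)$. A \textit{schedule} $\Q$ is any way of serving them, possibly chosen offline. Its cache after step $t$ is $\mathcal C_\Q(t)$, and its $h$ \textit{holes} are $Z_\Q(t):=\mathcal S\setminus\mathcal C_\Q(t)$. On a miss it evicts a page $p_\Q(t)$, and $\OBJ_\Q$ counts its misses. All schedules start with the same full cache. An empty start reduces to this case, because all schedules agree until the cache fills.

We write $\A$ for Belady's schedule, with any breaking of ties. Its evictions are also furthest-in-future choices for every prefix of $\sigma$, so it is optimal on every prefix. Hence $\A$ misses at time $t$ exactly when the optimum of the prefix increases, which can be tested online.

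With the request $\sigma(t)$ the algorithm receives \textit{advice} $\pi_t$ about the pages of $V_t:=\mathcal S\setminus\{\sigma(t)\}$. The advice may be computed from any features or predictions. Requests and advice do not depend on the random choices of the algorithm. We allow two forms of advice.

A \textit{regular strategy} gives a distribution $\pi_t(\cdot\mid C)$ on each nonempty $C\subseteq V_t$, such that
$$
\pi_t(q\mid C)\ge\pi_t(q\mid C')\qquad\text{whenever } q\in C\subseteq C'.
$$
This is the regularity axiom of choice theory \cite{BM}. It holds for every \textit{random-ranking strategy}, which draws a ranking of $V_t$, independently at each step, and evicts the first cached page. Examples are LRU, \textsc{BlindOracle} (largest prediction first), uniformly random eviction, the \textsc{Corrector} of \cite{SPDD}, and random mixtures of these. So is the softmax policy $\pi_t(q\mid C)=s_q/\sum_{r\in C}s_r$, whose positive scores may depend on $t$ but not on $C$: rank the pages by independent exponential variables of rates $s_r$. Rules that depend on a schedule's own past evictions, such as FIFO, are not covered.

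A \textit{menu} is a finite list of rankings of $V_t$. Ranking $i$ has weights $\delta_{i,1}\ge\dots\ge\delta_{i,k}\ge0$, and $\sum_{i,j}\delta_{i,j}\le1$. For $|C|=k$ we put $\pi_t(q\mid C):=\max_i\delta_{i,j_i}$, where $q$ is the $j_i$-th page of $C$ in ranking $i$. Weights that we do not specify are zero.

For either form, the \textit{log loss} of a schedule is
$$
L(\Q):=\sum_{t:\ \Q\text{ misses}}\ell_t,\qquad \ell_t:=\ln\frac1{\pi_t\big(p_\Q(t)\mid\mathcal C_\Q(t-1)\big)},
$$
and $L:=L(\A)$. The advice is evaluated on the caches of $\Q$ only.

Our algorithms maintain a \textit{virtual} set $Z$ of holes. After step $t$ it has size $h$ and excludes $\sigma(t)$. Each removal of a page from $Z$ is a \textit{load}. On a real miss, the algorithm evicts any cached page that lies in the updated $Z$. The number of real holes outside $Z$ falls by one at each miss and grows by at most one at each load. It therefore suffices to count loads.

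For a nonnegative vector $w$ indexed by pages, let $w^G:=\prod_{r\in G}w_r$ and $e_j(w):=\sum_{|G|=j}w^G$, with $e_j=0$ for $j<0$. The vector $w_{-J}$ is $w$ with the entries in $J$ set to zero. If $e_j(w)>0$, then $\mu_{w,j}(G):=w^G/e_j(w)$ is a distribution on sets of size $j$. We use Newton's inequality $e_{j-1}e_{j+1}\le e_j^2$, and we abbreviate $G\cup\{q\}$ to $G+q$.

\section{Algorithm}\label{Sect:Alg}

Both algorithms keep one weight per page. The product of the weights over a set measures how plausible it is as the set of holes of a good schedule. The advice enters through a single operation.

Let $w$ be a nonnegative vector on $V_t$ and let $b\ge0$. A \textit{$b$-injection} into $w$ is a vector $w'$ on $V_t$ with $w_r\le w'_r\le\max\{w_r,b\}$ for all $r$, such that
\begin{equation}\label{eq:inj}
\sum_r(w'_r-w_r)\le b\qquad\text{and}\qquad (w')^{G+q}\ \ge\ b\,\pi_t(q\mid V_t\setminus G)\,w^G
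\end{equation}
for all $G\subseteq V_t$ of size $h-1$ and all $q\in V_t\setminus G$. Section~\ref{Sect:Injection} shows that injections always exist. The weight of $\sigma(t)$ stays zero during an injection.

Algorithm~\ref{alg:Product} keeps $Z$ distributed as $\mu_{w,h}$. To \textit{resize} a sample of $\mu_{w,i}$ to size $j$ is to turn it into a sample of $\mu_{w,j}$ by only adding or only deleting pages (Lemma~\ref{Lem:Nest}). Algorithm~\ref{alg:Capped} instead keeps $\Pr[r\in Z]=w_r$. In both, $Z$ starts as the initial set of holes and $w$ as its indicator vector. If too few weights are positive for a step to be defined, the algorithm switches to LRU. The proofs show that this happens only when the claimed bound is infinite.

\begin{algorithm}[h]
\caption{\textsc{ProductOracle}}\label{alg:Product}
\textbf{Input}: request $v=\sigma(t)$, advice $\pi_t$, current $w$ and $Z$
\begin{algorithmic}[1]
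\STATE Set $w_v:=0$ and remove $v$ from $Z$
\IF{Belady's algorithm has a hit at time $t$}
\STATE Resize $Z$ to size $h$ with respect to $w$
\ELSE
\STATE \label{line:shrink} Resize $Z$ to size $h-1$ with respect to $w$
\STATE Choose $a>0$ with $e_h(w)\le a\,e_{h-1}(w)$ and $a\,e_{h-2}(w)\le e_{h-1}(w)$
\STATE Let $w'=w+\Delta$ be an $(a/2)$-injection into $w$
\STATE Independently of $Z$, draw $J\subseteq V_t$ with probability $\Delta^J e_{h-|J|}(w_{-J})/e_h(w')$
\STATE Resize $Z\setminus J$ to size $h-|J|$ with respect to $w_{-J}$, and let $Z$ be its union with $J$
\STATE Set $w:=w'$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{CappedOracle}}\label{alg:Capped}
\textbf{Input}: request $v=\sigma(t)$, advice $\pi_t$, parameter $\gamma_t\in[0,1]$, current $w$ and $Z$
\begin{algorithmic}[1]
\STATE Set $c_t:=w_v$ and then $w_v:=0$
\STATE Replace $w$ by a $(\gamma_tc_t)$-injection into $w$
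\STATE \label{line:scale} Replace each $w_r$ by $\min\{1,\lambda w_r\}$, for the least $\lambda\ge1$ that makes the sum equal to $h$
\STATE Update $Z$ so that $\Pr[r\in Z]=w_r$ for all $r$ (Lemma~\ref{Lem:Round})
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Thm:Main}
Given a regular strategy or menus, \textsc{ProductOracle} satisfies $\E[\OBJ]\le\frac52\OPT+L$.
\end{theorem}

\begin{theorem}\label{Thm:Any}
Given menus, \textsc{CappedOracle} with $\gamma_t=\gamma\in(0,1)$ satisfies, for every schedule $\Q$,
$$
\E[\OBJ]\le\frac{2-\gamma}{1-\gamma}\Big(\OBJ_\Q\ln\frac1\gamma+L(\Q)\Big).
$$
Given a regular strategy, the same holds with the factor $\frac2{1-\gamma}$. Given menus, and with $\gamma_t=1$ at the misses of $\A$ and $\gamma_t=0$ otherwise, it satisfies $\E[\OBJ]\le\OPT+2L$.
\end{theorem}

\begin{theorem}\label{Thm:Amp}
Let $\pi$ be a random-ranking strategy, and let $\OBJ_\pi$ be its number of misses when it manages the cache itself. For every $\varepsilon\in(0,\frac12]$ there is an online algorithm that samples $k$ rankings of $\pi$ per request and satisfies, on every input and for every $M\ge0$,
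$$
\E[\OBJ]\le(1+\varepsilon)M+O\big(\varepsilon^{-3}\ln^2(1/\varepsilon)\big)\cdot\ln\frac1{\Pr[\OBJ_\pi\le M]}.
$$
\end{theorem}

The proofs run as follows. The holes of the reference schedule are unknown, so we do not know on which cache to evaluate the advice. An injection serves all possible caches at once: it gives enough weight to the new hole, or it compensates by raising the weights of the old holes (Lemmas~\ref{Lem:Fixed} and~\ref{Lem:Sweep}). A logarithmic potential then rises by about $\ell_t$ at each reference miss, and its decreases pay for our loads. For Theorem~\ref{Thm:Amp}, we build menus from samples and show that a lucky run of $\pi$ has small loss on them (Lemma~\ref{Lem:Index}).

\section{Weight injection}\label{Sect:Injection}

Fix a step, and write $V=V_t$ and $\pi=\pi_t$.

\begin{lemma}\label{Lem:Fixed}
For a regular strategy, a $b$-injection into $w$ exists for all $w$ and $b$.
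\end{lemma}

\begin{proof}
For $\tau\in[0,1]^V$, let $D$ be a random set that omits each page $r$ independently with probability $\tau_r$. Put
$$
f_q(\tau):=b\,\E\big[\pi(q\mid D+q)\big].
$$
Consider the map from $[0,1]^V$ to itself whose coordinate $q$ is $w_q/\max\{w_q,f_q(\tau)\}$ if $w_q>0$, and is $0$ if $w_q=0$. It is continuous, so by Brouwer's theorem it has a fixed point $\tau$. Set $w'_q:=\max\{w_q,f_q(\tau)\}$. Then $w_q\le w'_q\le\max\{w_q,b\}$ and $w_q=\tau_qw'_q$. Moreover, $w'_q=f_q(\tau)$ whenever $\tau_q<1$.

It follows that $w'_q-w_q=(1-\tau_q)f_q(\tau)$. The event $q\in D$ is independent of the set $D+q$, so
$$
\sum_q(w'_q-w_q)=b\,\E\Big[\sum_{q\in D}\pi(q\mid D)\Big]\le b.
$$
Now take $G$ and $q\notin G$. With probability $\tau^G$ the set $D$ avoids $G$. In that case $D+q\subseteq V\setminus G$, and regularity gives $\pi(q\mid D+q)\ge\pi(q\mid V\setminus G)$. Therefore
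$$
w'_q\ge f_q(\tau)\ge b\,\pi(q\mid V\setminus G)\,\tau^G.
$$
Multiplying by $(w')^G$ and using $\tau^G(w')^G=w^G$ proves \eqref{eq:inj}.
\end{proof}

For menus we use an explicit construction. A \textit{sweep} carries a number through the pages in the order of a ranking. Whenever the carried number exceeds the weight of the current page, the two are exchanged. The number left at the end is discarded. This is the stack update of Mattson et al.\ \cite{Mattson}, applied to weights.

\begin{lemma}\label{Lem:Sweep}
For each ranking $i$ of a menu, perform $k$ sweeps that start with $b\delta_{i,1},\dots,b\delta_{i,k}$, in this order. The result is a $b$-injection.
\end{lemma}

\begin{proof}
Weights never decrease and carried numbers never increase. A sweep adds at most its starting number to the total weight. So only the product inequality needs proof. Let $q$ be the $j$-th page of $V\setminus G$ in ranking $i$, and put $a:=b\delta_{i,j}$. Let $x$ and $y$ be the weights before and after the first $j$ sweeps of this ranking. By monotonicity it suffices to show $y^{G+q}\ge a\,x^G$.

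Fix a level $\theta\in(0,a]$, and call a page \textit{high} if its weight is at least $\theta$. In each of these sweeps, the carried number stays at least $\theta$ until it meets the first page that is not high. That page then becomes high. If $q$ is not high at the end, then $j$ pages ranked before $q$ have become high. Only $j-1$ pages outside $G$ precede $q$, so one of them is in $G$. Whether or not $q$ ends up high, we get
$$
|\{r\in G+q: y_r\ge\theta\}|\ \ge\ |\{r\in G:x_r\ge\theta\}|+1.
$$
For $\theta>a$ the same holds without the last term. Hence the sorted list $(y_r)_{r\in G+q}$ dominates, entry by entry, the sorted list formed by $a$ and $(x_r)_{r\in G}$. Taking products finishes the proof.
\end{proof}

\section{Tracking Belady's algorithm}\label{Sect:Belady}

Resizing rests on a classical monotonicity property \cite{Efron}, whose short proof we include.

\begin{lemma}\label{Lem:Nest}
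If $j\ge0$ and $e_{j+1}(w)>0$, then $\mu_{w,j}$ and $\mu_{w,j+1}$ can be coupled so that the first set is contained in the second.
\end{lemma}

\begin{proof}
Sample by scanning the pages of positive weight in a fixed order. Suppose that $i$ pages remain to be chosen, and let $y$ be the weights of the pages after the current page $r$. Then $r$ is chosen with probability
$$
\frac{w_re_{i-1}(y)}{w_re_{i-1}(y)+e_i(y)},
$$
which is nondecreasing in $i$ by Newton's inequality. Run both scans with the same uniform random numbers. They agree until the larger scan takes a page that the smaller one skips, and they agree from then on.
\end{proof}

To resize a set, we apply this coupling repeatedly, each time conditionally on the current set.

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Assume $L<\infty$. The weights do not depend on the random choices. We show by induction that $Z\sim\mu_{w,h}$ and that the potential
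$$
\Phi:=-\ln\mu_{w,h}(Z_\A)\ge0
$$
is finite. Initially $\Phi=0$. Consider a request $v$. Let $w$ be the weights before it, and let $u:=w_{-\{v\}}$. Conditionally on $v\notin Z$ we have $Z\sim\mu_{u,h}$. Conditionally on $v\in Z$ we have $Z\setminus\{v\}\sim\mu_{u,h-1}$.

\textit{Case 1: $\A$ has a hit.} Then $v\notin Z_\A$, so $e_h(u)>0$, and resizing produces $\mu_{u,h}$. There is one load if $v\in Z$, and none otherwise. This load has probability $z=1-e_h(u)/e_h(w)$. The potential changes by $\ln(1-z)\le-z$. So the expected number of loads plus the change in $\Phi$ is at most $0$.

\textit{Case 2: $\A$ misses and evicts $q$.} Put $G:=Z_\A(t-1)\setminus\{v\}$, so that $Z_\A(t)=G+q$ and $u^G>0$. After line~\ref{line:shrink} we have $Z\sim\mu_{u,h-1}$, and exactly one load has occurred. Since $e_h(w)\ge w_ve_{h-1}(u)$,
\begin{equation}\label{eq:cond}
\frac{u^G}{e_{h-1}(u)}\ge\mu_{w,h}(G+v).
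\end{equation}
By Newton's inequality, the number $a$ exists and satisfies
\begin{equation}\label{eq:newton}
e_{h-j}(u)\le a^{1-j}e_{h-1}(u)\qquad\text{for all }j\ge0.
\end{equation}
By \eqref{eq:inj} and \eqref{eq:cond}, the new potential is finite, and it exceeds the old one by at most
\begin{equation}\label{eq:dphi}
\ell_t+\ln\frac{2\,e_h(w')}{a\,e_{h-1}(u)}.
\end{equation}

For every set $Y$ we have $(w')^Y=\sum_{J\subseteq Y}\Delta^Ju^{Y\setminus J}$. So the probabilities used to draw $J$ sum to one, and the union of $J$ with a sample of $\mu_{u_{-J},h-|J|}$ has law $\mu_{w',h}$. Given $J$ and $Z\cap J$, the set $Z\setminus J$ has law $\mu_{u_{-J},\,h-1-|Z\cap J|}$. Hence the last resizing is well defined and gives the required law. It deletes at most $N:=\max\{|J|-1,0\}$ pages, and these are the only further loads.

We have $e_j(\Delta)\le(a/2)^j/j!$ and $e_i(u_{-J})\le e_i(u)$. Together with \eqref{eq:newton}, this gives
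$$
\frac{2\,e_h(w')}{a\,e_{h-1}(u)}\;\E[\exp N]\ \le\ 2\sum_{j\ge0}\frac{\exp(\max\{j-1,0\})}{2^j\,j!}\ =\ 2+\frac{2(e^{e/2}-1)}{e}\ <\ 4.2\ <\ e^{3/2}.
$$
By Jensen's inequality, $\E N\le\ln\E[\exp N]$. So $\E N$ and \eqref{eq:dphi} add up to at most $\ell_t+\frac32$. Counting the first load, the expected number of loads plus the change in $\Phi$ is at most $\ell_t+\frac52$.

Summing over all steps proves the theorem.
\end{proof}

With menus, each step takes a number of arithmetic operations polynomial in $|\mathcal S|$, $t$ and the size of the menu. Indeed, the $e_j$ are computed by dynamic programming. Given one set in Lemma~\ref{Lem:Nest}, the random numbers are independent and uniform on known intervals. To draw $J$, sample from $\mu_{w',h}$ and keep each page $r$ with probability $\Delta_r/w'_r$.

A softmax policy can also be handled this way, at a small loss. Rank the pages by score and use $\delta_{1,j}=j^{-\varepsilon}-(j+1)^{-\varepsilon}\ge\varepsilon(2j)^{-1-\varepsilon}$, where $0<\varepsilon\le1$. The $j$-th cached page has softmax probability at most $1/j$. In terms of the softmax loss $L$, the bound becomes $(\frac52+\ln\frac4\varepsilon)\OPT+(1+\varepsilon)L$.

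\begin{corollary}\label{Cor:BGV}
Let the pages be partitioned among $P$ processes. Suppose that at every step each process discloses the order in which its own pages will next be requested. Then there is a $(\ln P+\frac52)$-competitive algorithm.
\end{corollary}

\begin{proof}
Let ranking $i$ begin with the pages of process $i$, furthest first, and put $\delta_{i,1}=1/P$. In any cache, some ranking has a furthest cached page as its first cached page. Breaking Belady's ties accordingly gives $L=\OPT\ln P$.
\end{proof}

With $P=k+1$ processes of one page each, the orders reveal nothing. So no ratio below $H_{P-1}\ge\ln P$ holds for all $k$.

\section{Alternating in hindsight}\label{Sect:Any}

The misses of an arbitrary schedule cannot be recognized online. \textsc{CappedOracle} therefore passes on a discounted share of the weight of every requested page. For $h=1$ this resembles learning with branching experts \cite{Gofer}. Capped multiplicative updates are standard \cite{WK,BBN}. Let $s_t$ be the total weight added in line~\ref{line:scale}. By \eqref{eq:inj},
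\begin{equation}\label{eq:s}
(1-\gamma_t)c_t\le s_t.
\end{equation}

\begin{lemma}\label{Lem:Scale}
For every schedule $\Q$, we have $\sum_ts_t\le L(\Q)+\sum_{t:\ \Q\text{ misses}}\ln(1/\gamma_t)$. If the right side is finite, every step of the algorithm is well defined.
\end{lemma}

\begin{proof}
Let $\Phi:=-\ln w^{Z_\Q}$, which is nonnegative and starts at $0$. If $\Q$ has a hit, the first two lines do not increase $\Phi$. If it misses, then \eqref{eq:inj} with $b=\gamma_tc_t$ shows that they increase $\Phi$ by at most $\ell_t+\ln(1/\gamma_t)$. In particular, at least $h$ weights remain positive, so line~\ref{line:scale} is well defined.

Now let $\lambda$ grow continuously from $1$, and let $F$ be the set of pages of weight $1$. As a function of $\ln\lambda$, the total weight grows at rate $\sum_{r\notin F}w_r\le h-|F|$. Meanwhile $\Phi$ falls at rate $|Z_\Q\setminus F|\ge h-|F|$. So line~\ref{line:scale} decreases $\Phi$ by at least $s_t$. Summing over $t$ proves the claim.
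\end{proof}

The general rounding step below follows \cite{BBK}. We add the observation that sweeps need no extra loads.

\begin{lemma}\label{Lem:Round}
The set $Z$ can be maintained online with at most $2c_t$ expected loads at step $t$. If the injection is made by sweeps, $c_t+s_t$ expected loads suffice.
\end{lemma}

\begin{proof}
The law of $Z$ is determined by the input so far. It is therefore enough to describe how probability mass moves between sets, splitting outcomes where necessary. First remove $\sigma(t)$ from $Z$, which costs $c_t$ in expectation. During the step we keep $|Z|\in\{h-1,h\}$ and $\Pr[r\in Z]=w_r$. An outcome with $|Z|=h-1$ is \textit{short}. Short outcomes have total probability $h-\sum_rw_r$, so none remain at the end of the step.

Raise the weights one at a time. To raise $w_r$ by $d$, choose an event $E$ of probability $d$ consisting of short outcomes. Add $r$ on the part of $E$ where $r\notin Z$, and call the rest $E'$. Since $d\le1-w_r$, there is an event $E''$, disjoint from $E$, on which $r\notin Z$ and which has the same probability as $E'$. Match the outcomes of $E'$ and $E''$. For matched sets $Z'\ni r$ and $Z''\not\ni r$ we have $|Z''|\ge|Z'|$, so there is a page $y\in Z''\setminus Z'$. Add $y$ to $Z'$, and replace $y$ by $r$ in $Z''$. Only the marginal of $r$ changes, and the expected number of loads is at most $d$. All increases in the step sum to $c_t$, which gives the first bound.

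In a sweep, the carried number $a$ never exceeds $h-\sum_rw_r$. An exchange at $r$ has $d=a-w_r$, and short outcomes with $r\notin Z$ have probability at least $a-w_r$. So $E$ can be chosen with $E'$ empty. Extra loads then come only from line~\ref{line:scale}, and they total at most $s_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Any}]
For constant $\gamma$, inequality \eqref{eq:s} gives $c_t+s_t\le\frac{2-\gamma}{1-\gamma}s_t$ and $2c_t\le\frac2{1-\gamma}s_t$. Now apply Lemmas~\ref{Lem:Scale} and~\ref{Lem:Round}.

For the last claim, Lemma~\ref{Lem:Scale} with $\Q=\A$ gives $\sum_ts_t\le L$. We have $c_t\le1$ at the misses of $\A$ and $c_t\le s_t$ at all other times. Hence
\begin{equation}\label{eq:frac}
\sum_tc_t\le\OPT+L,
\end{equation}
and $\sum_t(c_t+s_t)\le\OPT+2L$.
\end{proof}

Inequality \eqref{eq:frac} holds for regular strategies as well. Its left side is the cost of the fractional algorithm that stores a fraction $1-w_r$ of each page $r$.

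\begin{corollary}\label{Cor:Mix}
Suppose that $m$ rankings are given at every step. Call a schedule an \emph{interleaving} if each of its victims is the first page of its own cache in one of the current rankings. There is an online algorithm with $\E[\OBJ]\le3\ln(2m)\,\OBJ_\Q$ for every interleaving $\Q$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{Thm:Any} with $\delta_{i,1}=1/m$ and $\gamma=1/2$.
\end{proof}

\section{Amplification}\label{Sect:Amp}

We need to select, from samples of one distribution, an early sample that follows another. The construction is the Poisson functional representation of Li and El Gamal \cite{LE}. We prove an estimate that vanishes as the two distributions approach each other.

\begin{lemma}\label{Lem:Index}
Let $X_1,X_2,\dots$ be independent with law $P$ on a finite set, and let $K:=\mathrm{KL}(Q\|P)<\infty$. Using auxiliary randomness, one can choose an index $I$ with $X_I\sim Q$ and $\E[\ln I]\le K+\sqrt{2K}$.
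\end{lemma}

\begin{proof}
Put $g:=Q/P$ on the support of $P$. Let $d:=\sum_zP(z)(1-g(z))^+$ be the total variation distance. Let the $X_i$ arrive at the points of a Poisson process of rate $1$. The arrivals of the different values $z$ form independent Poisson processes of rates $P(z)$. If $T_z$ is the first arrival time of $z$, then $T_z/g(z)$ is exponential with rate $Q(z)$. So the minimizer $Y$ of $T_z/g(z)$ has law $Q$, and the minimum $R$ has mean $1$ and is independent of $Y$. Let $I$ be the index of the first arrival of $Y$.

Given $Y=y$ and $R$, the arrivals of each $z\ne y$ form a Poisson process on $(Rg(z),\infty)$. Counting those before $T_y=Rg(y)$, we get
$$
\E[I\mid Y=y]=1+\sum_zP(z)\big(g(y)-g(z)\big)^+\le\max\{1,g(y)\}+d.
$$
By Jensen's inequality and $\ln x\le x-1$,
$$
\E[\ln I]\le d+\sum_yQ(y)\ln\max\{1,g(y)\}=d+K+\sum_{0<g(y)<1}Q(y)\ln\frac1{g(y)}\le K+2d.
$$
Pinsker's inequality gives $2d\le\sqrt{2K}$.
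\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Amp}]
Put $\xi:=\varepsilon/6$, $\beta:=\xi^2$ and $\Lambda:=2+\log_2(2/\beta)$. At each step, sample $k$ rankings. Give them the weights $\delta_{1,1}=1-\beta$ and $\delta_{i,1}=\beta/(2i^2)$ for $2\le i\le k$. Add one arbitrary ranking with all $k$ weights equal to $\beta/(2k)$. The weights sum to at most $1$. Run \textsc{CappedOracle} on these menus with $\gamma=1-\xi$, using independent randomness for the rounding.

Fix the input and $M$, and suppose $\rho:=\Pr[\OBJ_\pi\le M]>0$. Let $Q$ be the law of the run of $\pi$ conditioned on $\OBJ_\pi\le M$. For a partial run that misses at time $t$, let $P_t$ and $Q_t$ be the laws of the next victim under $\pi$ and under $Q$. Put $K_t:=\mathrm{KL}(Q_t\|P_t)$. By the chain rule, the expectation under $Q$ of the sum of $K_t$ over the misses is $\ln(1/\rho)$.

For the analysis, extend the $k$ samples of each step to an infinite independent sequence. Build a schedule $\Q$ as follows. At a miss, let $X_i$ be the first page of $\mathcal C_\Q(t-1)$ in the $i$-th sample. Given the past, the $X_i$ are independent with law $P_t$. Evict the page $X_I$ given by Lemma~\ref{Lem:Index} for $Q_t$. Then $\Q$ has law $Q$, so $\OBJ_\Q\le M$.

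Consider the loss $\ell_t$ of this eviction with respect to the menu. If $I=1$, it is at most $-\ln(1-\beta)\le2\beta$. If $I\ge2$, it is at most $\ln(2/\beta)+2\ln I\le\Lambda\ln I$, where for $I>k$ we use the added ranking. So its conditional expectation is at most
$$
2\beta+\Lambda K_t+\Lambda\sqrt{2K_t}\ \le\ 3\beta+\Lambda^2K_t/\beta.
$$
Hence $\E[L(\Q)]\le3\beta M+\Lambda^2\beta^{-1}\ln(1/\rho)$.

For every realization of the menus, Theorem~\ref{Thm:Any} holds for all schedules at once. It therefore applies to $\Q$, although $\Q$ depends on the menus. Averaging, and using $\ln(1/\gamma)\le\xi+\xi^2$, we obtain
$$
\E[\OBJ]\le(1+\xi)(1+4\xi)M+(1+\xi)\Lambda^2\xi^{-3}\ln(1/\rho).
$$
Finally, $(1+\xi)(1+4\xi)\le1+\varepsilon$.
\end{proof}

We now return to next-request predictions. Request $t$ comes with an estimate $\omega(t)$ of the time $\nu(t)$ of the next request to the same page, where $\nu(t)=T+1$ if there is none. The error is $\eta=\sum_t|\omega(t)-\nu(t)|$, and the cache starts empty. The three time ranges in the proof correspond to the three rules of \cite{SPDD}. A similar division appears in \cite{SPDD2}.

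\begin{corollary}[first proved in \cite{SPDD2}]\label{Cor:Eta}
There is an algorithm with competitive ratio \eqref{eq:known}.
\end{corollary}

\begin{proof}
Divide the requests greedily into phases with at most $k$ distinct pages. The first phase has no evictions. For a later phase, let $U$ be the set of $k$ pages of the preceding phase. Let $c$ be the number of pages outside $U$ requested in the phase, and let $c(t)\ge1$ count those requested up to and including time $t$. Each $r\in U$ has a prediction $\omega_r$ and a true time $\nu_r$ from its last request in the preceding phase. Call $r$ \textit{good} if $|\omega_r-\nu_r|<k/4$, and let $b$ be the number of other pages of $U$. Summed over the phases, $\sum b\le4\eta/k$ and $\sum c\le2\OPT$ \cite{Fiat}.

The strategy $\pi$ uses each of four rankings with probability $1/4$:
\begin{enumerate}
\item[(0)] least recently used first;
\item[(1)] draw $s\ge0$ with probability $2^{-s-1}$, and put first, in uniformly random order, the $\min\{k,2^sc(t)\}$ pages of $U$ with the largest $\omega_r$;
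\item[(2)] a uniformly random order;
\item[(3)] first the pages of $U$ not yet requested in the phase, in uniformly random order.
\end{enumerate}
Ties between predictions are broken in a fixed way. If $b+c\le k$, let $W$ be the $b+c$ pages of $U$ with the largest predictions, and let $\theta:=\min_{r\in W}\omega_r$. Otherwise let $\theta:=-\infty$. We name \textit{targets} for each miss, and consider the runs in which every victim is a target.

\textit{Type 0: some cached page is outside $U$ and has not been requested in the phase.} The target is the least recently used cached page, and it has probability at least $1/4$. This page was absent from the whole phase following its last request. For a completed phase, exactly $c$ pages of the preceding phase are absent from it. So there are at most $\sum c$ such evictions overall.

From the first miss of another type until the end of the phase, the cache lies within $U$ and the $c(t)$ new pages. Just before an eviction, the holes among these $k+c(t)$ pages are $\sigma(t)$ and $c(t)-1$ others. We classify these misses by their time.

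\textit{Type 1: $t\le\theta-k/4$.} The targets are the cached good pages of $W$. The set $W$ has at least $c$ good pages, and none is requested in this part of the phase. If $i-1$ of them are holes, then $i\le c(t)\le c$, and $i$ increases with each such eviction. The least $s$ with $2^sc(t)\ge b+c$ has $2^sc(t)<2(b+c)$. So rule (1) evicts a target with probability at least
$$
\frac14\cdot\frac{i}{4(b+c)}\cdot\frac{c-i+1}{2(b+c)}.
$$

\textit{Type 2: $|t-\theta|<k/4$.} The targets are the cached pages not requested again before time $\theta+k/4$. There are more than $k/2$ of them, so rule (2) evicts one with probability at least $1/8$. These victims are all holes at the same moment, so there are at most $c$ of them.

\textit{Type 3: $t\ge\theta+k/4$.} At most $2b+c$ pages of $U$ are still unrequested. Indeed, either $k<b+c$, or every good page outside $W$ has been requested. At least $c$ pages of $U$ are absent from the whole phase, and the cached ones are the targets. If $i-1$ of these pages are holes, then $i\le c$, and $i$ increases with each such eviction. Rule (3) evicts a target with probability at least $(c-i+1)/(4(2b+c))$.

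Such a run has at most $4\sum c\le8\OPT$ evictions. Multiplying the probabilities and using $c!\ge(c/e)^c$, we find that these runs have total probability $\rho$ with
$$
\ln(1/\rho)=O\Big(\sum c\,\big(1+\ln(1+b/c)\big)\Big).
$$
The function $c\ln(1+b/c)$ is concave, homogeneous and nondecreasing in $(b,c)$, and $b\le k$. So the right side is at most $\OPT$ times \eqref{eq:known}. Now apply Theorem~\ref{Thm:Amp} with $\varepsilon=1/2$.
\end{proof}

\section{Lower bounds}\label{Sect:Lower}

\begin{theorem}\label{Thm:Lower}
In each statement, the algorithm is allowed an additive constant depending on $k$.
\begin{enumerate}
\item[(a)] If $\E[\OBJ]\le\alpha\OPT+\beta L$ is achievable for all regular strategies and all $k$, with $\alpha$ and $\beta$ independent of $k$, then $\beta\ge1$.
\item[(b)] Let $N\ge2$ divide $k$. If this bound is achievable at cache size $k$ for all stochastic strategies, regular or not, then $\alpha+\beta\,\frac{N\ln N}{k}\ge H_N$. In particular, for constant $\alpha$ and a constant $N$ with $H_N\ge\alpha+1$, we get $\beta=\Omega(k)$.
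\item[(c)] For $k\ge2$, every deterministic algorithm has ratio at least $(k/2-1)/\log_2k$ against the best interleaving of two rankings.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The uniform strategy carries no information and has $L=\OPT\ln k$. The lower bound of \cite{Fiat} gives $\alpha+\beta\ln k\ge H_k$ for all $k$.

(b) Take $N+1$ blocks of $b=k/N$ numbered pages, with $N$ blocks initially cached. Each round picks a uniformly random block and requests its pages in increasing order, twice. An online algorithm starts each round with $b$ holes, so it has at least $b/(N+1)$ expected misses per round.

The strategy considers the blocks that meet the cache, other than the requested block. It picks uniformly among those with the fewest cached pages, and evicts the highest-numbered cached page of that block. This advice reveals nothing about future rounds.

When the absent block is requested, Belady's algorithm evicts a block whose next round is furthest away, in decreasing order. Such a round has $b$ misses. Its loss is $\ln N$, because only the first victim is uncertain. On the level of blocks, this is an optimal schedule for a cache of size $N$. So the number of such rounds is at most the number of phases, where a phase is a maximal run of rounds with at most $N$ distinct blocks. The phase lengths are independent with mean $(N+1)H_N$. Letting the number of rounds grow gives $\alpha b+\beta\ln N\ge bH_N$.

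(c) Use $k+1$ pages and put $d:=\lfloor\log_2k\rfloor$. The adversary keeps a set of \textit{candidates}, each of which is the hole of some interleaving. A round starts with one candidate. To \textit{split} a candidate, the adversary requests it and puts two different non-candidates first in the two rankings. These two pages replace it as candidates. Splitting every candidate for $d$ generations gives $2^d\le k$ candidates, each reached with $d$ misses in the round.

The adversary then requests the algorithm's current hole $2^d-1$ times. Some candidate is not requested, and the next round starts from it. In every round the algorithm has at least $2^d-1>k/2-1$ misses, while one interleaving has $d$.
\end{proof}

\section{Conclusion}\label{Sect:Conclusion}

For a regular strategy, the log loss on Belady's run bounds the number of misses of an online algorithm, with the optimal coefficient and no dependence on the cache size. For a random-ranking strategy, an exponentially small chance of a cheap run is enough to obtain a low expected cost. In particular, the gain from alternating eviction rules, observed in \cite{SPDD} for one pattern of three rules, is available for all patterns of any $m$ rankings at once, within a factor $3\ln(2m)$.

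We leave three questions open:
\begin{itemize}
\item The fractional bound \eqref{eq:frac} is $\OPT+L$. Can a randomized integral algorithm attain it for every regular strategy?
\item Can the coefficient of the logarithmic term in Theorem~\ref{Thm:Amp} be reduced to $O(1/\varepsilon)$?
\item Is there a comparable loss for weighted caching, where no single schedule need be optimal on all prefixes?
\end{itemize}

\end{document}
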